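# Stable Learning with Randomly Compressed Gradients at the Optimal Projection Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Lei and Kabán gave uniform stability and excess risk bounds of order $\log n/\sqrt n$ for SGD with randomly projected gradients. Their projection dimension grows quadratically with the iteration number. We show that neither this growth nor the logarithm is needed. For smooth convex Lipschitz losses on any convex set of diameter one and Gaussian width $\omega$, we obtain uniform stability and excess risk $\mathcal O(1/\sqrt n)$ from $\mathcal O(n)$ gradient sketches of average dimension $\mathcal O(\omega^2)$. Without smoothness, $\mathcal O(n\log n)$ such sketches suffice. A lower bound shows that the smooth result is optimal for Gaussian sketches of single-example gradients, on every convex set and for all large $n$. The proofs make the compression error exactly Gaussian and treat it as a perturbation of the objective.

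**Keywords:** Random projection, uniform stability, generalisation bounds, Gaussian width.

## 1 Introduction

When gradients must be transmitted, their dimension can dominate the cost of training. The CompSGD algorithm of [Kasiviswanathan, 2021] sends a Gaussian random projection of each gradient instead. The projection dimension is set by the Gaussian width $\omega$ of the parameter set, which can be far smaller than $\sqrt d$ in dimension $d$. For the $\ell_1$-ball, $\omega^2\asymp\log d$.

The main theorems of [Huang et al., 2023] state that CompSGD is uniformly stable and attains the optimal excess risk up to a logarithm. They use projection dimension $m_t\asymp\min\{d,\omega^2t^2\}$ at iteration $t$. Compression therefore stops after about $\sqrt d/\omega$ iterations, whereas a sample of size $n$ calls for $n$ iterations with smoothness and $n^2$ without it.

We ask whether stable learning is possible with a projection dimension that does not grow. The obstacle is that a gradient estimate built from $m$ Gaussian projections has relative Euclidean error of order $\sqrt{d/m}$. The usual non-expansiveness argument then fails to keep two runs on neighbouring samples close.

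We compare the distributions of the two outputs instead. Our decoder makes the accumulated compression error a Gaussian vector $b$ whose law does not depend on the sample. By sketching gradient differences, the algorithms then converge to the minimiser of a regularised empirical risk perturbed by $\langle b,\cdot\rangle$. For every fixed $b$, this minimiser is stable.

**Contributions.** For $1$-Lipschitz convex losses, a set of diameter one and any $m\ge1$, we prove the following.

1. For smooth losses, uniform stability and excess risk $\mathcal O\big((1+\omega/\sqrt m)/\sqrt n\big)$ are achieved with $\mathcal O(n)$ gradients and $\mathcal O(mn)$ transmitted numbers in expectation.
2. Without smoothness, the same bounds hold with $\mathcal O(mn\log n)$ transmitted numbers, or with that many bits.
3. On every convex set, the trade-off in item 1 is optimal for Gaussian sketches of single-example gradients once $mn\ge d$. This holds even against adaptive algorithms that need not be stable.

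**Outline.** Section 2 introduces the setting and tools. Section 3 states the main theorems, Section 4 gives variants, and Section 5 gives the lower bound. The theorems are proved in Section 6, and Section 7 concludes. Supporting lemmas are proved in Appendix A.

**Table 1.** Orders of magnitude for Lipschitz constant and diameter one, with $m\asymp\omega^2$. The CompSGD and CompGD rows are Theorems 2, 5 and 3 of [Huang et al., 2023], in that order. Our entries in the last column are expectations.

| Loss | Algorithm | Stability | Excess risk | Gradients | Sketches | Numbers sent |
|---|---|---|---|---|---|---|
| Smooth | CompSGD | $\log n/\sqrt n$ | $\log n/\sqrt n$ | $n$ | $n$ | $\min\{dn,\omega^2n^3\}$ |
| Smooth | CompGD | $1/\sqrt n$ | $\log n/\sqrt n$ | $n^{3/2}$ | $\sqrt n$ | $\min\{d\sqrt n,\omega^2n^{3/2}\}$ |
| Smooth | **Alg. 2** | $1/\sqrt n$ | $1/\sqrt n$ | $n$ | $n$ | $\omega^2n$ |
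| Non-smooth | CompSGD | $\sqrt{\log n/n}$ | $\log n/\sqrt n$ | $n^2$ | $n^2$ | $\min\{dn^2,\omega^2n^6\}$ |
| Non-smooth | **Alg. 3** | $1/\sqrt n$ | $1/\sqrt n$ | $n^2$ | $n\log n$ | $\omega^2n\log n$ |

*Remark 1.* Our algorithms differ from CompSGD. They use Gaussian projections too, but each sketch has a random length and is accompanied by one norm. The bounds of [Huang et al., 2023] are quoted as published, and none is used in our proofs.

### 1.1 Related work

The closest work is [Huang et al., 2023], which builds on the optimisation analysis of [Kasiviswanathan, 2021]. The stability of uncompressed SGD was studied in [Hardt et al., 2016] and, without smoothness, in [Lei and Ying, 2020, Bassily et al., 2020]. Optimal rates from random directional derivatives over $\ell_p$-balls, without a stability guarantee, appear in [Duchi et al., 2015].

Several ideas used here come from earlier work. Strongly regularised minimisers are stable [Bousquet and Elisseeff, 2002, Shalev-Shwartz et al., 2010], and [Attia and Koren, 2022, Vary et al., 2024] obtain stable algorithms by approximating them with uncompressed gradients. A random linear term in the objective is the objective perturbation of [Chaudhuri et al., 2011]. Its cost was bounded by the Gaussian width in [Talwar et al., 2014, Su et al., 2023]. Our regulariser comes from Gaussian smoothing of a potential, as in the analysis of perturbed-leader methods [Abernethy et al., 2014].

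Compression with an exactly prescribed error law is known as channel simulation [Li and El Gamal, 2018], and has been applied to federated learning [Hegazy et al., 2024]. Lemma 1 realises it with linear sketches. Compressing gradient differences follows [Mishchenko et al., 2019]. Algorithm 2 adapts SVRG [Johnson and Zhang, 2013]. Algorithm 3 adapts dual coordinate ascent with an SGD-like first pass [Shalev-Shwartz and Zhang, 2013] and the minorant viewpoint of [Mairal, 2015]. The lower bound is a score argument of van Trees type, in the spirit of [Barnes et al., 2020].

## 2 Preliminaries

Let $S=(z_1,\dots,z_n)$, $n\ge2$, be drawn i.i.d. from a distribution $\mathcal D$. For a loss $f$, write $f_i=f(\cdot,z_i)$, $F_S=\frac1n\sum_if_i$ and $F=\mathbb E_{z\sim\mathcal D}f(\cdot,z)$. The parameter set $\mathcal C\subset\mathbb R^d$ is compact and convex, with diameter $\|\mathcal C\|>0$. After a translation, $0\in\mathcal C$. Let $\mathbf w^*$ minimise $F$ on $\mathcal C$. The support function and Gaussian width of $\mathcal C$ are
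$$h(\theta)=\max_{\mathbf w\in\mathcal C}\langle\theta,\mathbf w\rangle,\qquad \omega=\omega(\mathcal C)=\mathbb E\,h(g).$$

**Notation conventions.** The vectors $g,g',g_1,g_2,\dots$ are independent standard Gaussians in $\mathbb R^d$. The norm is Euclidean, and $\Pi_{\mathcal C}$ is the nearest-point projection onto $\mathcal C$. A convex loss is called $L$-Lipschitz on a set if its (sub)gradients $\nabla f$ there have norm at most $L$. Throughout, $m\ge1$ is the target projection dimension, and
$$r=\max\Big\{\|\mathcal C\|,\frac{\omega}{\sqrt m}\Big\},\qquad \lambda=\frac{L}{r\sqrt n},\qquad \varepsilon=\frac{Lr}{\sqrt n}=\lambda r^2. \tag{1}$$

### 2.1 Compressed gradients with exactly Gaussian error

The holder of an example and the learner share random bits. As for CompSGD, we count the numbers sent to the learner. All messages use the following procedure, in which $\sigma>0$ unless $v=0$.

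**Algorithm 1** Sketch and decode, $\mathsf Q(v,\sigma)$

1. Send $\|v\|$. If $v=0$, return $\sigma g$.
2. Draw $\zeta\sim N(\|v\|/\sigma,1)$.
3. Send $y_j=\langle g_j,v\rangle$ for $j=1,\dots,M$, where $M\ge2$ is the first index with $\sum_{j\le M}y_j^2\ge\zeta^2\|v\|^2$.
4. Using only $(y,\zeta,\|v\|)$, choose a unit vector $a\in\mathbb R^M$ with $\langle a,y\rangle=\zeta\|v\|$.
5. Return $\sigma\sum_{j\le M}a_jg_j$.

**Lemma 1 (Exact Gaussian error).** *The output $\mathsf Q(v,\sigma)$ has law $N(v,\sigma^2I_d)$. In expectation, at most $2\|v\|^2/\sigma^2+6$ numbers are sent.*

To absorb this error we smooth the projection onto $\mathcal C$. Let $\psi(\theta)=\max_{\mathbf w\in\mathcal C}\{\langle\theta,\mathbf w\rangle-\frac12\|\mathbf w\|^2\}$, so that $\nabla\psi=\Pi_{\mathcal C}$. Both $\chi=\psi$ and $\chi=h$ satisfy $\chi(\theta+\theta')\le\chi(\theta)+h(\theta')$. Hence, for $\tau>0$ and $s\ge0$,
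$$\mathbb E\chi(\theta+\tau g+sg')=\mathbb E\chi\big(\theta+\sqrt{\tau^2+s^2}\,g\big)\le\mathbb E\chi(\theta+\tau g)+\frac{s^2\omega}{2\tau}. \tag{2}$$
Define $\Psi(\theta)=\mathbb E\psi(\theta+\frac\omega m g)$, and let $R$ be its convex conjugate. Then
$$\nabla\Psi(\theta)=\mathbb E\,\Pi_{\mathcal C}\Big(\theta+\frac\omega mg\Big)\in\mathcal C$$
is the unique maximiser of $\langle\theta,\cdot\rangle-R$. The next lemma says that $\Psi$ responds to Gaussian noise as if the dimension were $m$.

**Lemma 2 (Smoothed projection).** *The function $\Psi$ is convex and $1$-smooth, $\Psi(0)\le r^2$, and for all $\theta,u\in\mathbb R^d$ and $s\ge0$,*
$$\mathbb E\Psi(\theta+u+sg)\le\Psi(\theta)+\langle\nabla\Psi(\theta),u\rangle+\tfrac12\big(\|u\|^2+ms^2\big). \tag{3}$$
*The function $R$ is $1$-strongly convex, is infinite outside $\mathcal C$, and satisfies $-r^2\le R\le r^2/2$ on $\mathcal C$.*

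### 2.2 Generalisation via a perturbed minimiser

**Definition 1 (Uniform stability).** A randomised algorithm $A$ is $\epsilon_{stab}$-uniformly stable if $\mathbb E_Af(A(S),z)-\mathbb E_Af(A(S'),z)\le\epsilon_{stab}$ for every $z$ and all $S,S'$ that differ in one example.

**Theorem 1 ([Shalev-Shwartz et al., 2010, Hardt et al., 2016]).** *Every such algorithm satisfies $|\mathbb E_{S,A}[F(A(S))-F_S(A(S))]|\le\epsilon_{stab}$.*

Let $\varphi(\cdot,z)$ be a convex surrogate loss that is $L$-Lipschitz on $\mathcal C$ and satisfies $0\le f-\varphi\le2\varepsilon$ there. In the smooth case we take $\varphi=f$. Write $\varphi_i=\varphi(\cdot,z_i)$ and $\varphi_S=\frac1n\sum_i\varphi_i$, and set
$$P_b=\varphi_S+\langle b,\cdot\rangle+\lambda R,\qquad \mathbf w_S(b)=\arg\min P_b.$$

**Lemma 3 (Tracking implies stability).** *Fix $c>0$ and $0\le s\le cL/\sqrt{mn}$. Suppose that, for every fixed $S$, the run of $A$ produces an output in $\mathcal C$ and defines a vector $b\sim N(0,s^2I_d)$ with*
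$$\mathbb E_A\|A(S)-\mathbf w_S(b)\|\le cr/\sqrt n.$$
*Then $A$ is $(2c+2)\varepsilon$-uniformly stable, and $\mathbb EF(A(S))-F(\mathbf w^*)\le(4c+6)\varepsilon$.*

The learner does not need to know $b$.

## 3 Generalisation with a bounded average projection dimension

### 3.1 Generalisation bound under smoothness

Here $f(\cdot,z)$ is convex with $\mu$-Lipschitz gradient on $\mathbb R^d$. We use the smoothness constant only through the standard inequality [Nesterov, 2003]
$$f_i(\mathbf x')\ge f_i(\mathbf x)+\langle\nabla f_i(\mathbf x),\mathbf x'-\mathbf x\rangle+\frac1{2\mu}\|\nabla f_i(\mathbf x')-\nabla f_i(\mathbf x)\|^2,\qquad \mathbf x,\mathbf x'\in\mathcal C, \tag{4}$$
on which [Huang et al., 2023] also rely. Fix $\nu\in(0,1/2]$ and set
$$\rho=n^{-\nu/2},\quad J=\lceil2/\nu\rceil+1,\quad \gamma=\frac1{4\rho n},\quad \eta=\frac\gamma\lambda,\quad \sigma_j^2=\frac{L^2}{m}\rho^{\max\{j-1,0\}}.$$

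**Algorithm 2** Compressed variance-reduced descent

1. Set $\mathbf y_0=0$ and $G_{-1}=0$. Interpret $\nabla f_i(\mathbf y_{-1})$ as $0$.
2. For epochs $j=0,\dots,J$:
   - Set $G_j=G_{j-1}+\frac1n\sum_i\mathsf Q\big(\nabla f_i(\mathbf y_j)-\nabla f_i(\mathbf y_{j-1}),\sigma_j\big)$ and $\theta_0=-G_j/\lambda$.
   - For $t=0,\dots,n-1$, put $\mathbf w_t=\nabla\Psi(\theta_t)$, draw $i$ uniformly, and set
$$v=\nabla f_i(\mathbf w_t)-\nabla f_i(\mathbf y_j),\qquad \theta_{t+1}=\frac{\theta_t-\eta\big(G_j+\mathsf Q(v,\|v\|/\sqrt m)\big)}{1+\gamma}.$$
   - Let $\mathbf y_{j+1}=\mathbf w_t$, where $t\in\{0,\dots,n-1\}$ is drawn with probability proportional to $(1+\gamma)^t$.
3. Output $\hat{\mathbf w}=\nabla\Psi(\theta_n)$ from the last epoch.

**Theorem 2 (Stability and generalisation under smoothness).** *Let every $f(\cdot,z)$ be convex and $\mu$-smooth, and $L$-Lipschitz on $\mathcal C$. Let $m\ge1$ and suppose $\mu\le n^{1/2-\nu}L/r$. The following hold with constants depending only on $\nu$.*

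1. *Algorithm 2 is uniformly stable with*
$$\epsilon_{stab}=\mathcal O\Big(\frac{L\|\mathcal C\|}{\sqrt n}+\frac{L\,\omega}{\sqrt{mn}}\Big).$$
2. *The excess risk $\mathbb EF(\hat{\mathbf w})-F(\mathbf w^*)$ satisfies the same bound.*
3. *On every sample, the algorithm evaluates $\mathcal O(n)$ single-example gradients, forms $\mathcal O(n)$ sketches, and sends $\mathcal O(mn)$ numbers in expectation.*

*Remark 2.* The choice $m=\lceil\omega^2/\|\mathcal C\|^2\rceil$ gives $r=\|\mathcal C\|$ and the rate $\mathcal O(L\|\mathcal C\|/\sqrt n)$ of uncompressed SGD. On the $\ell_1$-ball, a sketch then has $\mathcal O(\log d)$ entries on average. The step size condition in [Huang et al., 2023, Thm. 2] requires $\mu=\mathcal O(1)$, whereas here $\mu$ may grow almost as fast as $\sqrt n$.

### 3.2 Generalisation bound without smoothness

Now let $f(\cdot,z)$ be convex and $L$-Lipschitz on a closed convex set $\mathcal U\supseteq\mathcal C$. One may take $\mathcal U=\mathcal C$. For this case we reset the parameters to
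$$\eta=\frac1{\lambda n},\qquad \mu=\frac1{4\eta},\qquad \rho=1-\frac1{4n},\qquad p_t=\rho^{\max\{t,0\}}.$$
Note that $\eta L^2=\varepsilon$. Let $T\le\lceil4n\ln n\rceil$ be the least integer with $\rho^T\le1/n$. The surrogate is the Moreau envelope
$$\varphi(\mathbf x,z)=\min_{\mathbf u\in\mathcal U}\Big\{f(\mathbf u,z)+\frac\mu2\|\mathbf u-\mathbf x\|^2\Big\}.$$
The holder of $z_i$ approximates its gradient by dual averaging [Nesterov, 2009], without communication. Starting from $\mathbf u_1=\mathbf x$, it computes
$$\mathbf u_{k+1}=\Pi_{\mathcal U}\Big(\mathbf x-\frac1\mu\sum_{l\le k}\frac{2l}{k(k+1)}\nabla f_i(\mathbf u_l)\Big),\qquad \mathsf{Loc}(i,\mathbf x,K)=\mu(\mathbf x-\mathbf u_{K+1}).$$

**Lemma 4 (Local minorants).** *Each $\varphi_i$ is convex and $\mu$-smooth on $\mathbb R^d$. On $\mathcal C$ it is $L$-Lipschitz and satisfies $0\le f_i-\varphi_i\le2\varepsilon$. For $\mathbf x\in\mathcal C$, the vector $\mathsf{Loc}(i,\mathbf x,K)$ has norm at most $L$. It is the slope of an affine function $\ell$ with $\ell\le\varphi_i$ on $\mathbb R^d$ and $\varphi_i(\mathbf x)-\ell(\mathbf x)\le32\varepsilon/K$.*

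**Algorithm 3** Compressed dual ascent

1. Set $\theta_{-n}=0$. The holder of $z_i$ stores $\alpha_i=0$.
2. Let $(i_{-n},\dots,i_{-1})$ be a uniformly random permutation of $1,\dots,n$. Let $i_0,i_1,\dots$ be independent uniform indices.
3. For $t=-n,\dots,T-1$:
   - Put $\mathbf w_t=\nabla\Psi(\theta_t)$ and $\alpha'=\mathsf{Loc}(i_t,\mathbf w_t,\lceil1/p_t\rceil)$.
   - Set $\theta_{t+1}=\theta_t-\eta\,\mathsf Q\big(\alpha'-\alpha_{i_t},L\sqrt{p_t/m}\big)$, then replace $\alpha_{i_t}$ by $\alpha'$.
4. Output $\hat{\mathbf w}=\nabla\Psi(\theta_T)$.

**Theorem 3 (Stability and generalisation without smoothness).** *Let every $f(\cdot,z)$ be convex and $L$-Lipschitz on $\mathcal U$. Let $m\ge1$ and $r=\max\{\|\mathcal C\|,\omega/\sqrt m\}$.*

1. *Algorithm 3 is uniformly stable with $\epsilon_{stab}\le42Lr/\sqrt n$.*
2. *Its output satisfies $\mathbb EF(\hat{\mathbf w})-F(\mathbf w^*)\le86Lr/\sqrt n$.*
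3. *On every sample, it evaluates $\mathcal O(n^2)$ subgradients, forms $\mathcal O(n\log n)$ sketches, and sends $\mathcal O(mn\log n)$ numbers in expectation.*

## 4 Variants of the algorithms

The algorithms evaluate a Gaussian integral, meet their budget only in expectation, and send real numbers. The following variants address these points.

**Theorem 4 (Variants).** *Each modification below preserves the stability and excess risk bounds up to constant factors.*

1. *In either algorithm, $\nabla\Psi(\theta)$ may be replaced by an average of $n^4$ independent copies of $\Pi_{\mathcal C}(\theta+\frac\omega mg)$. The communication bounds are preserved too.*
2. *Algorithm 2 can be made to send $\mathcal O(n\min\{d,m\sqrt n\})$ numbers with probability one. The same holds for Algorithm 3 with an extra factor $\log n$.*
3. *With a different encoder, Algorithm 3 sends $\mathcal O(mn\log n)$ bits in expectation.*

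## 5 A lower bound on the projection dimension

A *sketching learner* accesses $S$ only through requests, and outputs a point of $\mathcal C$. A request names an index $i$ and a linear combination $v$ of gradients of $f_i$, with coefficients known to the learner. It asks either for $\|v\|$, or for a pair $(g,\langle g,v\rangle)$ with $g$ drawn afresh. Requests may depend arbitrarily on earlier answers. CompSGD, Algorithm 2, and Algorithm 3 with $\mathcal U=\mathbb R^d$ are sketching learners.

**Theorem 5 (Lower bound for every parameter set).** *Suppose a sketching learner makes at most $N$ requests in expectation on every sample. Let $\mathcal E\subseteq\mathbb R^d$ be a subspace with $1\le\dim\mathcal E\le N$. For the loss $f(\mathbf w,z)=-\langle z,\mathbf w\rangle$, some distribution on $\{\|z\|\le L\}$ satisfies*
$$\mathbb EF(\hat{\mathbf w})-F(\mathbf w^*)\ge\frac{L\,\omega(\Pi_{\mathcal E}\mathcal C)}{500\sqrt N}.$$

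*Remark 3.* When $mn\ge d$, take $\mathcal E=\mathbb R^d$ and $N\asymp mn$. Together with the classical lower bound $\Omega(L\|\mathcal C\|/\sqrt n)$ [Nemirovski and Yudin, 1983], this matches the excess risk in Theorem 2. Uniform stability therefore costs only a constant factor in this model. For the $\ell_1$-ball, coordinate subspaces extend the conclusion to any $d$ polynomial in $n$. The model excludes sketches of gradients averaged over several examples, as in CompGD, which can be cheaper when $d$ is small.

## 6 Proofs

In Sections 6.1–6.3 the sample $S$ is arbitrary and fixed.

### 6.1 Proof of stability & generalisation under smoothness

We measure progress by
$$V(\mathbf x,\mathbf x')=\frac1n\sum_i\|\nabla f_i(\mathbf x)-\nabla f_i(\mathbf x')\|^2.$$
Its square root satisfies the triangle inequality. We first bound how far new noise moves the perturbed minimiser.

**Lemma 5 (Movement of the minimiser).** *For all $b$ and $s\ge0$, we have $\mathbb EV\big(\mathbf w_S(b),\mathbf w_S(b+sg)\big)\le\mu ms^2/\lambda$.*

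*Proof.* Let $\mathbf x=\mathbf w_S(b)$ and $\mathbf x'=\mathbf w_S(b+sg)$. Put $\theta=-(\nabla F_S(\mathbf x)+b)/\lambda$ and $\theta'=\theta-sg/\lambda$. Optimality of $\mathbf x$ gives $\theta\in\partial R(\mathbf x)$. Thus $\mathbf x=\nabla\Psi(\theta)$ and $R(\mathbf x)=\langle\theta,\mathbf x\rangle-\Psi(\theta)$. Using (4), then $P_{b+sg}(\mathbf x')\le P_{b+sg}(\mathbf x)$, then the Fenchel–Young inequality,
$$\begin{aligned}\frac{V(\mathbf x,\mathbf x')}{2\mu}&\le F_S(\mathbf x')-F_S(\mathbf x)-\langle\nabla F_S(\mathbf x),\mathbf x'-\mathbf x\rangle\\&\le\lambda\big[\langle\theta',\mathbf x'-\mathbf x\rangle-R(\mathbf x')+R(\mathbf x)\big]\\&\le\lambda\big[\Psi(\theta')-\Psi(\theta)-\langle\theta'-\theta,\mathbf x\rangle\big].\end{aligned}$$
By (3), the last line has expectation at most $ms^2/(2\lambda)$. □

*Proof of Theorem 2.* The assumption on $\mu$ reads $\mu\le\rho^2\lambda n$, so $\eta\mu\le\rho/4\le1/4$.

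Define $b_j=G_j-\nabla F_S(\mathbf y_j)$ and $b_{-1}=0$. By Lemma 1, the increment $b_j-b_{j-1}$ has law $N(0,\sigma_j^2I_d/n)$ conditionally on the earlier epochs. Hence
$$b_J\sim N(0,s^2I_d),\qquad s^2=\frac1n\sum_{j=0}^J\sigma_j^2\le\frac{(J+1)L^2}{mn}, \tag{5}$$
and $s$ does not depend on $S$. Put $\mathbf x_j=\mathbf w_S(b_j)$ and $V_j=V(\mathbf y_j,\mathbf x_j)$.

*One epoch.* Condition on everything up to the computation of $G_j$. Let $\theta^*=-(\nabla F_S(\mathbf x_j)+b_j)/\lambda$, so that $\nabla\Psi(\theta^*)=\mathbf x_j$. Define
$$B(\theta)=\Psi(\theta)-\Psi(\theta^*)-\langle\mathbf x_j,\theta-\theta^*\rangle.$$
Since $\Psi$ is convex and $1$-smooth,
$$\tfrac12\|\nabla\Psi(\theta)-\mathbf x_j\|^2\le B(\theta)\le\tfrac12\|\theta-\theta^*\|^2. \tag{6}$$
As $\theta_0-\theta^*=(\nabla F_S(\mathbf x_j)-\nabla F_S(\mathbf y_j))/\lambda$, this gives $B(\theta_0)\le V_j/(2\lambda^2)$.

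At step $t$, let $u=v+\nabla F_S(\mathbf y_j)-\nabla F_S(\mathbf x_j)$. Then $G_j+v=u-\lambda\theta^*$. By Lemma 1 the update is
$$\theta_{t+1}=\frac1{1+\gamma}\Big(\theta_t-\eta u-\frac{\eta\|v\|}{\sqrt m}g\Big)+\frac\gamma{1+\gamma}\theta^*,$$
where $g$ is independent of $i$ and of the past. Convexity of $B$, the identity $B(\theta^*)=0$ and (3) give
$$(1+\gamma)\,\mathbb E_gB(\theta_{t+1})\le B(\theta_t)-\eta\langle\mathbf w_t-\mathbf x_j,u\rangle+\frac{\eta^2}2\big(\|u\|^2+\|v\|^2\big).$$

We now average over $i$. We have $\mathbb E_iu=\nabla F_S(\mathbf w_t)-\nabla F_S(\mathbf x_j)$. Adding (4) to itself with the two points exchanged gives $\langle\mathbf w_t-\mathbf x_j,\mathbb E_iu\rangle\ge V(\mathbf w_t,\mathbf x_j)/\mu$. Next,
$$v=[\nabla f_i(\mathbf w_t)-\nabla f_i(\mathbf x_j)]-[\nabla f_i(\mathbf y_j)-\nabla f_i(\mathbf x_j)],$$
and $u$ is obtained by centring the second bracket. So $\mathbb E_i\|u\|^2$ and $\mathbb E_i\|v\|^2$ are each at most $2V(\mathbf w_t,\mathbf x_j)+2V_j$. Using $\eta\mu\le1/4$,
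$$(1+\gamma)\,\mathbb EB(\theta_{t+1})\le\mathbb EB(\theta_t)-\frac\eta{2\mu}\mathbb EV(\mathbf w_t,\mathbf x_j)+2\eta^2V_j. \tag{7}$$

Multiply (7) by $(1+\gamma)^t$ and sum over $t<n$. With $W=\sum_{t<n}(1+\gamma)^t$, we obtain
$$(1+\gamma)^n\,\mathbb EB(\theta_n)+\frac{\eta W}{2\mu}\mathbb EV(\mathbf y_{j+1},\mathbf x_j)\le\Big(2+\frac1{2\gamma^2W}\Big)\eta^2WV_j.$$
Since $1/(4n)\le\gamma\le1/4$,
$$\gamma^2W=\gamma\big((1+\gamma)^n-1\big)\ge\frac{\exp(n^{\nu/2}/8)-1}{4n}.$$
This is bounded below, uniformly in $n$, by a positive number depending only on $\nu$. Hence $2+1/(2\gamma^2W)\le\kappa$ for some $\kappa=\kappa(\nu)$. Using (6) and $W\le(1+\gamma)^n/\gamma$, we conclude that
$$\mathbb EV(\mathbf y_{j+1},\mathbf x_j)\le\frac{\kappa\rho}2V_j,\qquad \mathbb E\|\nabla\Psi(\theta_n)-\mathbf x_j\|^2\le\frac{2\kappa\eta^2}{\gamma}V_j=\frac{\kappa r^2}{2\rho L^2}V_j. \tag{8}$$

*Across epochs.* Lemma 5 gives $\mathbb EV(\mathbf x_j,\mathbf x_{j+1})\le\mu m\sigma_{j+1}^2/(\lambda n)\le\rho^{j+2}L^2$. Therefore
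$$\mathbb EV_{j+1}\le2\,\mathbb EV(\mathbf y_{j+1},\mathbf x_j)+2\,\mathbb EV(\mathbf x_j,\mathbf x_{j+1})\le\kappa\rho\,\mathbb EV_j+2\rho^{j+2}L^2.$$
Since $V_0\le4L^2$ and $J$ depends only on $\nu$, induction gives $\mathbb EV_j=\mathcal O(\rho^jL^2)$ for $j\le J$. As $\rho^{J-1}\le1/n$, the second bound in (8) yields
$$\mathbb E\|\hat{\mathbf w}-\mathbf w_S(b_J)\|^2=\mathcal O(r^2/n).$$
Together with (5) and Lemma 3, this proves parts 1 and 2.

*Cost.* There are $2n(J+1)$ sketches, each requiring at most two gradients. By Lemma 1, every inner step and every sketch in $G_0$ costs at most $2m+6$ numbers in expectation. Computing $G_{j+1}$ costs at most $n\big(2\,\mathbb EV(\mathbf y_{j+1},\mathbf y_j)/\sigma_{j+1}^2+6\big)$. This is $\mathcal O(mn)$, because
$$\mathbb EV(\mathbf y_{j+1},\mathbf y_j)\le2\,\mathbb EV(\mathbf y_{j+1},\mathbf x_j)+2\,\mathbb EV_j=\mathcal O(\rho^jL^2)=\mathcal O(m\sigma_{j+1}^2).\qquad\square$$

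### 6.2 Proof of stability & generalisation without smoothness

*Proof of Theorem 3.* Let $b_t$ be $1/n$ times the sum of the decoding errors $\mathsf Q(v,\sigma)-v$ before step $t$. By Lemma 1, its increments are conditionally centred Gaussians with deterministic variances. Thus $b_t$ is a martingale, and
$$b_T\sim N(0,s^2I_d),\qquad s^2=\frac{L^2}{mn^2}\sum_{t=-n}^{T-1}p_t\le\frac{5L^2}{mn}. \tag{9}$$

Let $\ell_i$ be the affine function from Lemma 4 attached to the current $\alpha_i$, with $\ell_i=0$ before the first visit to $i$. At time $t$ we have $\theta_t=-(\frac1n\sum_i\alpha_i+b_t)/\lambda$. The function
$$H_t=\frac1n\sum_i\ell_i+\langle b_t,\cdot\rangle+\lambda R$$
is therefore minimised at $\mathbf w_t$, with minimum $D_t=\frac1n\sum_i\ell_i(0)-\lambda\Psi(\theta_t)$.

Step $t$ replaces $\ell_i$, where $i=i_t$, by a function $\ell'$ with slope $\alpha'$. Taking the expectation over the decoding error alone, (3) gives
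$$\mathbb ED_{t+1}\ge D_t+\frac1n\Big[\ell'(\mathbf w_t)-\ell_i(\mathbf w_t)-\frac\eta2\|\alpha'-\alpha_i\|^2-\frac{\varepsilon p_t}2\Big]. \tag{10}$$
For $t\ge0$ every index has been visited, so $H_t\le P_{b_t}$. Define
$$\Delta_t=\min P_{b_t}-D_t,\qquad \Gamma_t=P_{b_t}(\mathbf w_t)-D_t,$$
which satisfy $0\le\Delta_t\le\Gamma_t$.

*The first pass.* For $t<0$, the replaced function is zero, $\|\alpha'\|\le L$, and $\ell'(\mathbf w_t)\ge\varphi_{i_t}(\mathbf w_t)-32\varepsilon$. Also $D_{-n}=-\lambda\Psi(0)\ge-\varepsilon$. Summing (10),
$$\mathbb ED_0\ge\frac1n\sum_{t<0}\mathbb E\varphi_{i_t}(\mathbf w_t)-34\varepsilon.$$
Let $\mathbf x$ minimise $\varphi_S$ on $\mathcal C$. At time $t=-k$, let $I$ be the set of the $k$ unvisited indices, and put $\varphi_I=\frac1k\sum_{i\in I}\varphi_i$. Given the past, $i_t$ is uniform on $I$. By convexity and $\langle\nabla\varphi_S(\mathbf x),\mathbf w_t-\mathbf x\rangle\ge0$,
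$$\mathbb E\varphi_{i_t}(\mathbf w_t)=\mathbb E\varphi_I(\mathbf w_t)\ge\mathbb E\varphi_I(\mathbf x)-r\,\mathbb E\|\nabla\varphi_I(\mathbf x)-\nabla\varphi_S(\mathbf x)\|\ge\varphi_S(\mathbf x)-\frac{rL}{\sqrt k}.$$
The last step is the variance bound for sampling without replacement. Thus $\mathbb ED_0\ge\varphi_S(\mathbf x)-36\varepsilon$. Since $\mathbb E\min P_{b_0}\le\mathbb EP_{b_0}(\mathbf x)\le\varphi_S(\mathbf x)+\varepsilon/2$, we get $\mathbb E\Delta_0\le37\varepsilon$.

*Later steps.* Let $t\ge0$ and $e_i=\varphi_i(\mathbf w_t)-\ell_i(\mathbf w_t)$, so that $\Gamma_t=\frac1n\sum_ie_i$. A non-negative $\mu$-smooth function $q$ on $\mathbb R^d$ satisfies $\|\nabla q\|^2\le2\mu q$. Applying this to $\varphi_i-\ell_i$ and $\varphi_i-\ell'$ at $\mathbf w_t$ gives
$$\|\alpha'-\alpha_i\|^2\le4\mu(e_i+32\varepsilon p_t)=\frac{e_i+32\varepsilon p_t}{\eta}. \tag{11}$$
Moreover, $\ell'(\mathbf w_t)-\ell_i(\mathbf w_t)\ge e_i-32\varepsilon p_t$. The bracket in (10) is therefore at least $e_i/2-49\varepsilon p_t$.

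The map $b\mapsto\min P_b$ is concave and $b_t$ is a martingale, so $\mathbb E\min P_{b_t}$ does not increase. Averaging over $i_t$,
$$\mathbb E\Delta_{t+1}\le\mathbb E\Delta_t-\frac{\mathbb E\Gamma_t}{2n}+\frac{49\varepsilon p_t}n.$$
Put $a_t=\mathbb E\Delta_t/(\varepsilon p_t)$ and $c_t=\mathbb E\Gamma_t/(\varepsilon p_t)$. Then $\rho a_{t+1}\le a_t-c_t/(2n)+49/n$. Since $a_t\le c_t$, we also have $a_t\le\rho a_t+c_t/(4n)$. Combining these,
$$(4n-1)(a_{t+1}-a_t)\le196-c_t. \tag{12}$$
As $a_0\le37$ and $c_t\ge a_t$, induction gives $a_t\le196$ for all $t\le T$. Summing (12) gives $\sum_{t=0}^{T-1}c_t\le196T+148n$.

*Tracking.* The function $H_T$ is $\lambda$-strongly convex, is minimised at $\hat{\mathbf w}$, and lies below $P_{b_T}$. Hence $\frac\lambda2\|\hat{\mathbf w}-\mathbf w_S(b_T)\|^2\le\Delta_T$, and
$$\mathbb E\|\hat{\mathbf w}-\mathbf w_S(b_T)\|^2\le392\,r^2/n.$$
By (9), Lemma 3 applies with $c=20$. This proves parts 1 and 2.

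*Cost.* There are $n+T$ sketches. Each of the first $n$ costs at most $2m+6$ numbers in expectation. By Lemma 1 and (11), step $t\ge0$ costs at most $2m(c_t+32)+6$. The total is $\mathcal O(m(n+T))$. Finally, $\rho^{-t}<n$ for $t<T$, so the number of subgradients is
$$n+\sum_{t=0}^{T-1}\lceil\rho^{-t}\rceil\le n+T+4n^2.\qquad\square$$

### 6.3 Proofs for the variants

*Proof of Theorem 4.* For part 1, the average lies in $\mathcal C$ and has expected distance at most $r/n^2$ from $\nabla\Psi(\theta)$. In Algorithm 2, this adds at most $2\eta Lr/n^2$ to (7), because $\|\mathbb E_iu\|\le2L$. That amounts to increasing $V_j$ in (7) and (8) by $4\rho L^2n^{-3/2}\le4\rho^JL^2$, which changes only constants.

In Algorithm 3, the function $\varphi_i-\ell'$ is $2L$-Lipschitz on $\mathcal C$. Its expected value at the exact point $\nabla\Psi(\theta_t)$ is thus at most $32\varepsilon p_t+2Lr/n^2\le34\varepsilon p_t$. This quantity enters the proof linearly, so again only constants change. In both algorithms, (5) and (9) are unaffected, and approximating the output adds $r/n^2$ to the tracking error.

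For part 2, stop and output $0$ as soon as the communication would exceed $\sqrt n$ times the bound on its mean. By Markov's inequality, this changes each expected loss by at most $L\|\mathcal C\|/\sqrt n$. Also, no sketch needs more than $d$ rows. These determine $v$ almost surely, and the learner can then compute any further rows itself.

For part 3, we use the following fact from [Li and El Gamal, 2018, proof of Thm. 1]. Given a reference law $P_0$ and shared randomness, a sender who knows $P_1\ll P_0$ can choose a positive integer $k$ from which the receiver recovers an exact sample of $P_1$. It satisfies $\mathbb E\log_2k\le\mathrm{KL}(P_1\|P_0)+2$, with the divergence measured in bits.

Take $P_0=N(0,\sigma^2I_d)$ and $P_1=N(v,\sigma^2I_d)$, and encode $k$ with at most $2\log_2k+1$ bits. Then Lemma 1 holds with bits in place of numbers whenever both parties know $\sigma$. They do in Algorithm 3, and its analysis uses $\mathsf Q$ only through Lemma 1. □

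### 6.4 Proof of the lower bound

*Proof of Theorem 5.* We use data in $\mathcal E$. The risk then depends only on $\Pi_{\mathcal E}\hat{\mathbf w}$, and the components of the rows orthogonal to $\mathcal E$ act as private randomness. We may therefore assume $\mathcal E=\mathbb R^d$ and $d\le N$. We also use the fact that a standard Gaussian in dimension $k$ has expected norm at least $\sqrt{k/2}$.

*The instance.* Let $s=\sqrt{d/N}/40$ and $\vartheta\sim N(0,s^2I_d)$. Let $X_i=\vartheta+\xi_i$, with independent standard Gaussians $\xi_i$. Write $\Pi$ for the projection onto the centred ball of radius $4\sqrt d$, and set $z_i=L\,\Pi(X_i)/(4\sqrt d)$. Given $\vartheta$, the $z_i$ are i.i.d.

The centred Gaussian vector $\vartheta-s^2\sum_i\xi_i$ is uncorrelated with every $X_i$, and hence independent of $\hat{\mathbf w}$. For any $\sigma$-field $\mathcal F$ that determines $\hat{\mathbf w}$, it follows that
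$$\mathbb E\langle\vartheta,\hat{\mathbf w}\rangle=s^2\,\mathbb E\Big\langle\sum_i\xi_i,\hat{\mathbf w}\Big\rangle\le s^2\,\mathbb E\,h\Big(\mathbb E\Big[\sum_i\xi_i\,\Big|\,\mathcal F\Big]\Big). \tag{13}$$

*A better-informed observer.* Let $e=\vartheta/\|\vartheta\|$ and write $\xi_i=\zeta_ie+Y_i$ with $Y_i\perp e$. Consider an observer who knows $\vartheta$ and the learner's private randomness. At the first request to $i$, the observer learns $\zeta_i$ and $\|Y_i\|$. At the $j$-th projection request to $i$, it learns the row $g$, together with $\langle g,Y_i\rangle$ if $j<d/2$, or all of $Y_i$ if $j\ge d/2$.

Every requested vector is a known multiple of $z_i$, so this information determines all answers. Let $\mathcal F$ be the observer's final information. Then
$$\mathbb E\Big[\sum_i\xi_i\,\Big|\,\mathcal F\Big]=Ze+U,$$
where $Z$ is the sum of $\zeta_i$ over requested indices, and $U$ is the final value of the martingale of conditional means of $\sum_iY_i$.

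By Wald's identity, $\mathbb E[Z^2\mid\vartheta]\le N$. Since $h\ge0$ and $\mathbb Eh(\pm e)=\omega/\mathbb E\|g\|\le\omega\sqrt{2/d}$,
$$\mathbb Eh(Ze)\le\mathbb E\big[|Z|\,(h(e)+h(-e))\big]\le3\omega\sqrt{N/d}. \tag{14}$$

*The increments of $U$.* If $d=1$ then $U=0$, so let $d\ge2$. Consider the $j$-th projection request to $i$, with $j\le\lceil d/2\rceil$. By induction on the requests, the unseen component of $Y_i$ is then uniform on a centred sphere of known radius at most $\|Y_i\|$. This sphere lies in a known subspace $\mathcal H$ of dimension $d-j\ge d/3$.

The request reveals the coordinate of this component along a uniformly random direction of $\mathcal H$, or the whole component. The resulting increment $\delta$ is therefore conditionally rotation invariant in $\mathcal H$. Its conditional second moment is at most $3\|Y_i\|^2/d$ if $j<d/2$, and at most $\|Y_i\|^2$ if $j=\lceil d/2\rceil$. All other increments vanish.

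If $N_i$ counts the requests to $i$, these conditional second moments sum to at most
$$\frac{5\|Y_i\|^2}{d}\min\Big\{N_i,\frac d2\Big\}\le10N_i+\frac52\mathbf 1_{\{N_i\ge1\}}\big(\|\xi_i\|^2-2d\big)_+.$$
The event $\{N_i\ge1\}$ is independent of $\xi_i$. Also $\mathbb E(\|\xi_i\|^2-2d)_+\le\mathbb E(\|\xi_i\|^2-d)^2/(4d)=1/2$. Summing over all increments, $\mathbb E\sum\|\delta\|^2\le12N$.

Let $\tilde h(\theta)=\mathbb Eh(\theta+\tau g)$, which is convex and at least $h$. Conditionally, $\delta$ has the law of $\|\delta\|u$, with an independent direction $u=\Pi_{\mathcal H}g'/\|\Pi_{\mathcal H}g'\|$. Moreover, $\mathbb E[g'\mid u]=\beta u$ with $\beta^2\ge d/6$. Jensen's inequality and (2) give, conditionally on the past,
$$\mathbb E\tilde h(\theta+\delta)\le\mathbb E\tilde h\Big(\theta+\frac{\|\delta\|}\beta g'\Big)\le\tilde h(\theta)+\frac{3\omega}{\tau d}\mathbb E\|\delta\|^2.$$
The martingale converges in $L^2$ and $\tilde h$ is Lipschitz, so we may sum over all increments. With $\tau=6\sqrt{N/d}$,
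$$\mathbb Eh(U)\le\tau\omega+\frac{36\omega N}{\tau d}=12\omega\sqrt{N/d}. \tag{15}$$

*The excess risk.* By (13)–(15), $\mathbb E\langle\vartheta,\hat{\mathbf w}\rangle\le15s^2\omega\sqrt{N/d}=\frac38s\omega$. The non-negative variable $\Lambda=h(\vartheta)-\langle\vartheta,\hat{\mathbf w}\rangle$ thus has mean at least $\frac58s\omega$. Since $\Lambda\le h(\vartheta)+h(-\vartheta)$,
$$\mathbb E\big[\Lambda\mathbf 1_{\{\|\vartheta\|>2\sqrt d\}}\big]\le2\omega\sqrt{\frac2d}\cdot\frac{\mathbb E\|\vartheta\|^2}{2\sqrt d}=\sqrt2\,s^2\omega\le\frac{s\omega}8.$$

By symmetry, $\mathbb E[\Pi(X_1)\mid\vartheta]=\phi\,\vartheta$ for a scalar $\phi=\phi(\vartheta)$. Suppose $\|\vartheta\|\le2\sqrt d$. As $\Pi$ is monotone and $\mathbb E\Pi(g)=0$,
$$\phi\|\vartheta\|^2=\mathbb E_g\langle\vartheta,\Pi(\vartheta+g)-\Pi(g)\rangle\ge\|\vartheta\|^2\Pr\big(\|g\|\le2\sqrt d\big)\ge\tfrac34\|\vartheta\|^2.$$
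The excess risk equals $L\phi\Lambda/(4\sqrt d)$ and is always non-negative. Its mean is therefore at least
$$\frac{3L}{16\sqrt d}\cdot\frac{s\omega}2=\frac{3L\omega}{1280\sqrt N}>\frac{L\omega}{500\sqrt N}.$$
Some fixed $\vartheta$ attains the claimed bound. □

## 7 Conclusions

Uniform stability and the optimal excess risk can be obtained together from gradient sketches whose average dimension is the squared ratio of Gaussian width to diameter. For smooth losses and $mn\ge d$, the total communication is optimal among sketching learners on every convex set. Two questions remain open here. One is whether the factor $\log n$ in the non-smooth communication bound can be removed. The other is the exact rate for a general set when $mn<d$.

## A Proofs of the supporting lemmas

*Proof of Lemma 1.* The case $v=0$ is immediate. Otherwise, put $e=v/\|v\|$ and write $g_j=\gamma_je+g_j^\perp$ with $g_j^\perp\perp e$. The vector $a$ exists because $M\ge2$ and $\|y\|\ge|\zeta|\,\|v\|$.

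The pair $(M,a)$ is a function of $\zeta$ and $(\gamma_j)$, which are independent of $(g_j^\perp)$. The output equals $\sigma\zeta e+\sigma\sum_ja_jg_j^\perp$. Since $\|a\|=1$, the second term has law $N(0,\sigma^2(I_d-ee^\top))$ given $\zeta$ and $(\gamma_j)$. As $\sigma\zeta\sim N(\|v\|,\sigma^2)$, the output has law $N(v,\sigma^2I_d)$.

Let $M_0\ge1$ be the first index with $\sum_{j\le M_0}\min\{\gamma_j^2,1\}\ge\zeta^2$. Then $M\le M_0+1$. We have $\mathbb E\min\{\gamma_1^2,1\}=1-\sqrt{2/\pi}\exp(-1/2)>1/2$, so Wald's identity gives $\mathbb E[M_0\mid\zeta]\le2(\zeta^2+1)$. Since $\mathbb E\zeta^2=\|v\|^2/\sigma^2+1$, the expected count $1+\mathbb EM$ is at most $2\|v\|^2/\sigma^2+6$. □

*Proof of Lemma 2.* The function $\Psi$ is an average of translates of $\psi$, so it is convex and $1$-smooth. Inequality (2) with $\tau=\omega/m$ gives $\mathbb E\Psi(\theta+u+sg)\le\Psi(\theta+u)+ms^2/2$. Smoothness then yields (3).

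The conjugate of a convex $1$-smooth function is $1$-strongly convex. Jensen's inequality and $\psi(\theta+\theta')\le\psi(\theta)+h(\theta')$ give
$$\psi\le\Psi\le\psi+\omega^2/m\le\psi+r^2.$$
Since $\psi(0)=0$, we get $\Psi(0)\le r^2$. Taking conjugates gives $\psi^*-r^2\le R\le\psi^*$. Finally, $\psi^*$ equals $\frac12\|\cdot\|^2\in[0,r^2/2]$ on $\mathcal C$ and is infinite elsewhere. □

*Proof of Lemma 3.* Let $S'$ be obtained from $S$ by replacing $z_i$ with $z_i'$. Fix $b$, and put $\mathbf x=\mathbf w_S(b)$ and $\mathbf x'=\mathbf w_{S'}(b)$. Adding the strong convexity inequalities at the two minimisers,
$$\lambda\|\mathbf x-\mathbf x'\|^2\le\frac1n\big[\varphi(\mathbf x',z_i)-\varphi(\mathbf x,z_i)+\varphi(\mathbf x,z_i')-\varphi(\mathbf x',z_i')\big]\le\frac{2L}n\|\mathbf x-\mathbf x'\|.$$
Hence $|f(\mathbf x,z)-f(\mathbf x',z)|\le2L^2/(\lambda n)=2\varepsilon$.

By assumption, $\mathbb E_Af(A(S),z)$ is within $c\varepsilon$ of $\mathbb Ef(\mathbf w_S(sg),z)$. The same holds for $S'$, with the same $s$. This proves stability with constant $(2c+2)\varepsilon$.

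Next, $P_b(\mathbf w_S(b))\le P_b(\mathbf w^*)$ and Lemma 2 give
$$\varphi_S(\mathbf w_S(b))\le\varphi_S(\mathbf w^*)+\langle b,\mathbf w^*\rangle+h(-b)+\tfrac32\varepsilon.$$
Here $\mathbb Eb=0$ and $\mathbb Eh(-b)=s\omega\le c\varepsilon$. Passing from $\varphi$ to $f$ costs $2\varepsilon$, and passing from $\mathbf w_S(b)$ to $A(S)$ costs $c\varepsilon$. Thus
$$\mathbb E_AF_S(A(S))\le F_S(\mathbf w^*)+\big(2c+\tfrac72\big)\varepsilon.$$
Averaging over $S$ and applying Theorem 1 completes the proof. □

*Proof of Lemma 4.* A Moreau envelope is convex and $\mu$-smooth, with $\nabla\varphi_i(\mathbf x)=\mu(\mathbf x-\mathbf u)$, where $\mathbf u$ attains the minimum. For $\mathbf x\in\mathcal C$, strong convexity gives
$$\mu\|\mathbf x-\mathbf u\|^2\le f_i(\mathbf x)-f_i(\mathbf u)\le L\|\mathbf x-\mathbf u\|,$$
so $\|\nabla\varphi_i(\mathbf x)\|\le L$. Also $0\le f_i(\mathbf x)-\varphi_i(\mathbf x)\le\max_{t\ge0}\{Lt-\mu t^2/2\}=L^2/(2\mu)=2\varepsilon$.

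Since $\Pi_{\mathcal U}$ is non-expansive and fixes $\mathbf x$, every iterate satisfies $\mu\|\mathbf u_k-\mathbf x\|\le L$. In particular, the returned vector has norm at most $L$. Let $A_k=k(k+1)/2$, and define
$$q_k(\mathbf u)=f_i(\mathbf u_k)+\langle\nabla f_i(\mathbf u_k),\mathbf u-\mathbf u_k\rangle+\frac\mu2\|\mathbf u-\mathbf x\|^2.$$
Then $q_k(\mathbf u_k)\ge\varphi_i(\mathbf x)$ and $\|\nabla q_k(\mathbf u_k)\|\le2L$.

The function $\sum_{l\le k}l\,q_l$ is $\mu A_k$-strongly convex and is minimised over $\mathcal U$ at $\mathbf u_{k+1}$. Call its minimum $Q_k$, with $Q_0=0$. For $\delta=\|\mathbf u_{k+1}-\mathbf u_k\|$,
$$Q_k\ge Q_{k-1}+k\varphi_i(\mathbf x)-2kL\delta+\frac{\mu A_k}2\delta^2\ge Q_{k-1}+k\varphi_i(\mathbf x)-\frac{4L^2}\mu.$$
Summing gives $Q_K/A_K\ge\varphi_i(\mathbf x)-8L^2/(\mu K)=\varphi_i(\mathbf x)-32\varepsilon/K$.

The average of the $K$ linearisations of $f_i$, with weights $l/A_K$, lies below $f_i$ on $\mathcal U$. Its Moreau envelope over $\mathcal U$ is therefore a convex function lying below $\varphi_i$ on $\mathbb R^d$. At $\mathbf x$, this envelope has value $Q_K/A_K$ and gradient $\mu(\mathbf x-\mathbf u_{K+1})$. Its tangent at $\mathbf x$ is the required function $\ell$. □
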